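# Trimmed graph-based regularization for highly-correlated designs: optimal rates and a sharp alignment threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Laplacian penalty built from the covariance graph can stabilize regression with highly-correlated features. Existing guarantees pay for this with a bias proportional to the differences between neighboring coefficients. For a singular design, they do not give consistency unless the Laplacian annihilates the true coefficients.

We remove this bias by *trimming* the Laplacian: each vertex discards a fraction $\alpha$ of its largest and of its smallest edge differences. The main theorem of Li et al. (2018) then holds with the trimmed Laplacian as the measure of misalignment, and their theorem is the case $\alpha=0$. The new measure vanishes when each feature disagrees with at most a fraction $\alpha$ of its weighted neighborhood, however large the disagreements are. For such coefficients with $k$ pieces, we attain squared error of order $\sigma^2k\log(ep/k)/n$ in polynomial time, for every covariance matrix. The only structural requirement is $4\alpha+\eta<1$, where $\eta$ is the relative error of the covariance estimate. Neither the rate nor the threshold can be improved in general, and the untrimmed estimator can be inconsistent for every tuning.

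## 1. Introduction

Strong correlation among features makes regression coefficients hard to estimate, and exact collinearity makes them unidentifiable without further structure. A natural structure is *alignment*, meaning that correlated features tend to have the same effect. We study how much alignment is needed in the model

$$y=X\beta^*+\epsilon. \tag{1}$$

Here $X\in\mathbb R^{n\times p}$, $p\ge2$, has independent $\mathcal N(0,\Sigma)$ rows, and $\epsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is independent of $X$. The matrix $\Sigma$ may be singular.

Li, Mark, Raskutti, Willett, Song and Neiman (2018) proposed the graph total variation (GTV) estimator for this problem. Their theory measures misalignment through the *size* of the differences between neighboring coefficients. We show that it is enough to control the *proportion* of neighbors that differ, and we find the critical proportion.

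### 1.1 Motivating example

Fix $\alpha\in(0,1/4)$ and an integer $m>4/\alpha$, and put $\theta=\alpha/m$. From independent standard Gaussians $Z_0,\dots,Z_m$, form the features and coefficients

$$\Big(Z_0,\ Z_0+\theta\sum_{i=1}^mZ_i,\ Z_1,\dots,Z_m\Big),\qquad \beta^*=(1,1,-1,\dots,-1). \tag{2}$$

The first two features are nearly identical and have the same coefficient. Coefficients differ only across weak correlations. Nevertheless, the LASSO, the Elastic Net and GTV all stay a fixed distance from $\beta^*$, for every sample size and every tuning (Theorem 3). The estimators below converge at the parametric rate.

### 1.2 Problem formulation and proposed estimators

Let $\hat\Sigma$ be a symmetric estimate of $\Sigma$ with nonnegative diagonal and no zero row. It comes from side information independent of $(X,\epsilon)$, and we treat it as fixed. Define

$$w_{jk}=|\hat\Sigma_{jk}|,\qquad s_{jk}=\operatorname{sign}(\hat\Sigma_{jk}),\qquad d_j=\sum_{k=1}^pw_{jk},\qquad \delta_{jk}(\beta)=\beta_j-s_{jk}\beta_k,$$

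and $D=\operatorname{diag}(d_j)$. The *covariance graph* has an edge for each pair $j<k$ with $w_{jk}>0$. Its incidence matrix $\Gamma$ sends $\beta$ to the vector with entries $w_{jk}^{1/2}\delta_{jk}(\beta)$. Its Laplacian is

$$L=\Gamma^\top\Gamma=D-\hat\Sigma,\qquad (L\beta)_j=\sum_kw_{jk}\delta_{jk}(\beta).$$

We write $\|v\|_M^2=v^\top Mv$. The largest $\ell_1$ and $\ell_2$ column norms of $M$ are $\|M\|_{1,1}$ and $\|M\|_{1,2}$.

Let $\tilde\Gamma$ stack $\lambda_{TV}\Gamma$ on top of $I_p$, where $\lambda_{TV}\ge0$. The GTV estimator is

$$\hat\beta\in\arg\min_\beta\ \tfrac1n\|y-X\beta\|_2^2+\lambda_S\,\beta^\top L\beta+\lambda_1\|\tilde\Gamma\beta\|_1. \tag{3}$$

For a set $T$ of rows of $\tilde\Gamma$, put $a_T=\|(\tilde\Gamma\beta^*)_{T^c}\|_1$ and $k_T=\inf_v\sqrt{|T|}\|v\|_2/\|(\tilde\Gamma v)_T\|_1$, with $k_\emptyset=1$. Put $\rho=\|\tilde\Gamma^\dagger\|_{1,2}$. Theorem 1 of Li et al. (2018) assumes

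$$\lambda_{\max}(\Sigma)\le c_u,\qquad \min_j\sum_k|\Sigma_{jk}|\ge c_\ell,\qquad \|\hat\Sigma-\Sigma\|_{1,1}\le c_\ell/4, \tag{4}$$

$$\lambda_1\ge\max\Big\{48\sigma\rho\sqrt{c_u\log p/n},\ 8\lambda_S\|L\beta^*\|_\infty\Big\}. \tag{5}$$

It concludes that, with high probability and provided the first term is small,

$$\|\hat\beta-\beta^*\|_2^2\lesssim\frac{\lambda_1^2|T|}{k_T^2\lambda_{\min}^2(\Sigma+\lambda_SL)}+\frac{\lambda_1a_T+\lambda_1^2a_T^2}{\lambda_{\min}(\Sigma+\lambda_SL)}. \tag{6}$$

Suppose $\Sigma$ is singular. Then $\lambda_{\min}(\Sigma+\lambda_SL)\le\lambda_S\|L\|_{op}$, so (5) forces

$$\lambda_1/\lambda_{\min}(\Sigma+\lambda_SL)\ge8\|L\beta^*\|_\infty/\|L\|_{op}.$$

Moreover $|T|/k_T^2\ge1$ if $T$ contains a row of $I_p$, and $a_T\ge\|\beta^*\|_1$ otherwise. Hence, if $L\beta^*\ne0$, no tuning makes (6) tend to zero as $n\to\infty$.

**The trimmed Laplacian.** Fix $\alpha\in[0,1/2)$. At vertex $j$, let $Q_j(\cdot\,;\beta)$ be the quantile function of the distribution with mass $w_{jk}/d_j$ at $\delta_{jk}(\beta)$, $1\le k\le p$. The index $k=j$ is included and contributes mass at zero. Define

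$$L_\alpha(\beta)_j=d_j\int_\alpha^{1-\alpha}Q_j(u;\beta)\,du. \tag{7}$$

This nonlinear map is computed by sorting, and $L_0(\beta)=L\beta$. We use it in two estimators, both started at $\beta^0=0$.

**Trimmed GTV.** For a parameter $\gamma>0$ and levels $\lambda^{(t)}$ decreasing to $\lambda_1$, solve the convex problems

$$\beta^{t+1}=\arg\min_\beta\ \tfrac1n\|y-X\beta\|_2^2+2\lambda_S\langle L_\alpha(\beta^t),\beta\rangle+\tfrac{8\lambda_S}{\gamma}\|\beta-\beta^t\|_D^2+\lambda^{(t)}\|\tilde\Gamma\beta\|_1. \tag{8}$$

A fixed point at level $\lambda_1$ satisfies the optimality condition of (3) with $L\beta$ replaced by $L_\alpha(\beta)$.

**Trimmed segmentation.** Fix an ordering $j_1,\dots,j_p$ of the vertices and signs $\varepsilon_1,\dots,\varepsilon_p$. For $u\in\mathbb R^p$, write $\bar u_i=\varepsilon_iu_{j_i}$ and $\bar u_0=0$. The *breakpoints* of $u$ are $S(u)=\{i:\bar u_i\ne\bar u_{i-1}\}$. Let $N(S)=|S|\log(ep/|S|)$, with $N(\emptyset)=0$, and let $N(u)=N(S(u))$. Iterate

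$$z^t=\beta^t-hD^{-1}\Big\{\tfrac1nX^\top(X\beta^t-y)+L_\alpha(\beta^t)\Big\},\qquad \beta^{t+1}\in\arg\min_u\ \|z^t-u\|_D^2+\tau N(u). \tag{9}$$

At each step, $\tau$ is the first of $\tau_0,2\tau_0,4\tau_0,\dots$ for which the computed minimizer has $N(u)\le\bar N$. The search stops, because the minimizer is zero once $\tau>\|z^t\|_D^2$. Dynamic programming finds the best fit for every number of breakpoints in $O(p^3)$ operations (Auger and Lawrence, 1989). The parameters $h,\tau_0,\bar N$ are set in Theorem 2.

### 1.3 Contributions

- **A stronger form of (6).** Theorem 1 replaces $L\beta^*$ by $L_\alpha(\beta^*)$, under assumptions weaker than (4). The bias can then be exactly zero for singular designs and arbitrarily large jumps.
- **An optimal rate without eigenvalue conditions.** Theorem 2 gives the rate $\sigma^2k\log(ep/k)/n$ on every covariance graph. It does not involve $\rho$, $k_T$, the conditioning of $\Sigma$, or the jump sizes.
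- **Matching impossibility results.** Theorem 3 shows that this rate and the threshold $4\alpha+\eta<1$ are sharp. It also shows that no better analysis of (3) could give these results.

Section 2 states the results and applies them to specific graphs. The proofs are in the Appendix.

### 1.4 Prior work

Hebiri and van de Geer (2011) and Huang et al. (2011) analyze Laplacian penalties in sparse regression. The latter note that the Laplacian must annihilate the signal to avoid bias. Li et al. (2018) take the graph from the covariance. We use their identity $\Sigma+L=D+\Sigma-\hat\Sigma$, and, as they do, the pseudoinverse argument of Hütter and Rigollet (2016) and a Gaussian comparison in the style of Raskutti et al. (2010).

The closest later result is for the Generalized Elastic Net of Tran, Wei and Donnat (2022). It has $\|\Gamma\beta^*\|_\infty$ in place of $\|L\beta^*\|_\infty$ in (5), so it still depends on jump sizes. Those authors observe that their bound does not give consistent estimation when the regularized eigenvalue is only of order $\lambda_S$. That is the situation for singular $\Sigma$.

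A second line of work uses nonconvex fits for piecewise-constant signals (Fan and Guan, 2018; Xu and Fan, 2019). Xu, Fan and Negahban (2020) obtain, on any connected graph and with $s$ jump edges, squared error of order

$$\frac{\sigma^2\lambda_{\max}^3(\Sigma)}{\lambda_{\min}^4(\Sigma)}\cdot\frac{s\log(1+p/s)}{n}.$$

Their general theorem needs strong convexity along all vectors with few pieces, which fails if two features coincide. Iteration (9) follows their approach of alternating gradient steps and segmentation. It also uses the depth-first ordering of Padilla et al. (2018) and the idea of allowing surplus pieces (Jain et al., 2014). Decreasing penalty levels, as in (8), appear in Xiao and Zhang (2013) and Xu and Fan (2019).

Trimming over neighborhoods is classical in signal processing (Bednar and Watt, 1984) and in resilient consensus (LeBlanc et al., 2013). Residuals of nonlinear filters serve as regularizers in imaging (Alenius and Ruotsalainen, 1997; Romano et al., 2017). Yun et al. (2018) trim the $\ell_1$ penalty, and per-row limits on corruption are standard in robust PCA (Yi et al., 2016). To our knowledge, the monotonicity inequality in Lemma 1 and its use as a bias-free preconditioner are new.

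## 2. Assumptions and Main Results

**Assumption 2.1.** For some $\eta\in[0,1)$, we have $-\eta D\preceq\hat\Sigma-\Sigma\preceq\eta D$.

**Assumption 2.2.** The trimming level satisfies $\gamma:=1-4\alpha-\eta>0$.

**Remark 2.1.** If $\hat\Sigma=\Sigma$, then $\eta=0$ and Assumption 2.1 places no restriction on $\Sigma$. Under (4), we have $d_j\ge3c_\ell/4$ and $\|\hat\Sigma-\Sigma\|_{op}\le c_\ell/4$. Thus $\eta=1/3$ and any $\alpha<1/6$ are allowed. In general,

$$(1-\eta)D\preceq\Sigma+L\preceq2D. \tag{10}$$

A bound on $\|v\|_D^2$ therefore controls the prediction error, since $\|v\|_\Sigma^2\le2\|v\|_D^2$. Under (4) it also controls $\|v\|_2^2\le\frac{4}{3c_\ell}\|v\|_D^2$.

**Definition 2.1 (Local alignment).** A vector $\beta$ is *$\alpha$-aligned* with $\hat\Sigma$ if

$$\sum_{k:\ \beta_j\ne s_{jk}\beta_k}w_{jk}\le\alpha d_j\qquad\text{for every }j.$$

The following lemma says that trimming removes the bias on such vectors, at a cost of $4\alpha D$ and a factor of two in curvature.

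**Lemma 1.** *If $\beta$ is $\alpha$-aligned, then $L_\alpha(\beta)=0$. For all $\beta,v\in\mathbb R^p$,*

$$\langle L_\alpha(\beta+v)-L_\alpha(\beta),v\rangle\ge\tfrac12v^\top(L-4\alpha D)v,\qquad \|L_\alpha(\beta+v)-L_\alpha(\beta)\|_{D^{-1}}\le2\|v\|_D.$$

Put $A=\Sigma+\lambda_S(L-4\alpha D)$. For $0<\lambda_S\le1$, (10) gives $\Sigma+\lambda_SL\succeq\lambda_S(1-\eta)D$. Under the two assumptions, it follows that

$$A\succeq\lambda_S\gamma D,\qquad A\succeq\gamma(\Sigma+\lambda_SL). \tag{11}$$

**Definition 2.2.** Suppose $A\succ0$. Let $\rho_\Sigma=\|\Sigma^{1/2}\tilde\Gamma^\dagger\|_{1,2}$, and fix any positive $\omega\ge\rho_\Sigma\sqrt{\log p/n}$. Define

$$\psi_T=\sup_{v\ne0}\frac{\|(\tilde\Gamma v)_T\|_1}{\|v\|_A},\qquad B=\min_{\|u\|_\infty\le\lambda_1/8}\|\lambda_SL_\alpha(\beta^*)-u\|_{A^{-1}},$$

$$\mathcal E_T^2=\lambda_1^2\psi_T^2+\lambda_1a_T+B^2.$$

**Theorem 1.** *Let $\lambda_1\ge40\sigma\omega$. With probability at least $1-2/p-3e^{-n/200}$, the following hold for all $T$.*

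*(a) Suppose Assumptions 2.1 and 2.2 hold and $0<\lambda_S\le1$. Let $q=1-\gamma^2/132$ and $R>3\|\beta^*\|_D/\gamma$. Run (8) with $\lambda^{(t)}=\max\{\lambda_1,120\omega Rq^t\}$. If $\omega\mathcal E_T\le\gamma\lambda_1/2040$, then for all $t\ge0$,*

$$\|\beta^t-\beta^*\|_A\le3\max\{Rq^t,\ 17\mathcal E_T/\gamma\}.$$

*(b) Suppose instead that $\alpha=0$, $\lambda_S\ge0$ and $A\succ0$. If $\omega(\psi_T+B/\lambda_1)\le1/240$, then every solution of (3) satisfies*

$$\|\hat\beta-\beta^*\|_A^2\le16\mathcal E_T^2+28800\,\omega^2a_T^2.$$

**Remark 2.2.** Part (b) contains (6). Under (4) and (5), take $\omega=\rho\sqrt{c_u\log p/n}$. Then

$$B=0,\qquad \omega\le\frac{\lambda_1}{48\sigma},\qquad \psi_T^2\le\frac{|T|}{k_T^2\lambda_{\min}(A)}.$$

Dividing the bound by $\lambda_{\min}(A)$ gives (6), with $\sigma$ treated as a constant as in Li et al. (2018). The side condition holds when $\lambda_1^2|T|/(k_T^2\lambda_{\min}(A))$ is small, which is what their restricted eigenvalue lemma requires.

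**Remark 2.3.** We have $B=0$ whenever

$$\lambda_1\ge8\lambda_S\|L_\alpha(\beta^*)\|_\infty.$$

By (11), part (a) then yields (6) for large $t$, with constants depending on $\gamma$. *For $\alpha$-aligned $\beta^*$, this constraint is empty.* When $\lambda_1\asymp\sigma\omega$, the side condition in (a) asks that $\mathcal E_T$ be at most a small multiple of $\sigma$. The choice of $R$ affects only the number of iterations, and does so logarithmically.

We next remove the graph quantities $\rho_\Sigma$ and $\psi_T$. Choose a spanning forest of the covariance graph. List its trees one after another, each in depth-first preorder. Choose the signs so that their product across each forest edge $\{j,k\}$ is $s_{jk}$. The next lemma is a signed version of the depth-first lemma of Padilla et al. (2018).

**Lemma 2.** *For this ordering, $|S(\beta)|\le2\min\{\|\beta\|_0,\ K_1+\|\Gamma\beta\|_0\}$, where $K_1$ counts the connected components on which $\beta$ is not identically zero.*

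From now on, $C$ denotes a constant depending only on $\gamma$.

**Theorem 2.** *Suppose Assumptions 2.1 and 2.2 hold. Put $\kappa=\gamma^2/128$, and run (9) with any fixed ordering and signs and with*

$$h=\gamma/32,\qquad \bar N=10^{-6}\kappa^2n,\qquad \tau_0\ge6400\sigma^2/(\kappa^2n).$$

*Suppose $\log(ep)\le\bar N$. With probability at least $1-1/p-e^{-n/2}$, for all $t\ge0$ and all $b$ with $N(b)\le\kappa^2\bar N/576$,*

$$\|\beta^t-\beta^*\|_D\le\Big(1-\frac\kappa2\Big)^t\|\beta^*\|_D+\frac4\kappa\Big(\|b-\beta^*\|_D+\|L_\alpha(\beta^*)\|_{D^{-1}}+\sqrt{\tau_0N(b)}\Big). \tag{12}$$

*In particular, use the ordering of Lemma 2 and the smallest allowed $\tau_0$. Let $\beta^*\ne0$ be $\alpha$-aligned, and let $k=\min\{\|\beta^*\|_0,K_1+\|\Gamma\beta^*\|_0\}$. If $n\ge Ck\log(ep/k)$ and $t\ge C\log(2+n\|\beta^*\|_D^2/\sigma^2)$, then on the same event*

$$\|\beta^t-\beta^*\|_D^2\le C\,\frac{\sigma^2k\log(ep/k)}{n}. \tag{13}$$

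The estimator does not need to know $k$. Our last theorem gives the converse statements. In parts (a) and (b), the estimator may know $\Sigma$ and have unlimited computing time.

**Theorem 3.**

*(a) (Rate.) Let $\hat\Sigma=\Sigma$ be arbitrary, and let $u_1,\dots,u_K$ be nonzero vectors with disjoint supports. Let $1\le k\le K/64$. For every estimator $\tilde\beta$, there is a linear combination $\beta^*$ of $k$ of these vectors such that, with probability at least $1/4$,*

$$\|\tilde\beta-\beta^*\|_D^2\ge\frac{\sigma^2k\log\lfloor K/k\rfloor}{48n}.$$

*(b) (Threshold.) Let $\eta\in[0,1)$ and $4\alpha+\eta\ge1$. For all large $p$, there are $\Sigma,\hat\Sigma$ satisfying Assumption 2.1, with $D=I$, for which the following holds.*

- *If $4\alpha+\eta>1$, there are pairs of $\alpha$-aligned vectors, arbitrarily far apart, that give the same law of $(X,y)$.*
- *If $4\alpha+\eta=1$, every estimator has squared error at least $\sigma^2p^2/(10n)$, with probability at least $1/4$, at some $\alpha$-aligned vector.*

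*(c) (Untrimmed penalties.) In example (2) with $\hat\Sigma=\Sigma$, the vector $\beta^*$ is $\alpha$-aligned, and (4) holds with $c_u=3$ and $c_\ell=1$. There is $c>0$ such that the following holds almost surely, for every $n$. If $P$ is any nonzero nonnegative combination of*

$$\|\beta\|_1,\qquad\|\beta\|_2^2,\qquad\|\Gamma\beta\|_1,\qquad\|\Gamma\beta\|_2^2,$$

*then every minimizer of $\|y-X\beta\|_2^2/n+P(\beta)$ is at Euclidean distance at least $c$ from $\beta^*$. This remains true if $\Gamma$ is replaced by the unweighted incidence matrix.*

The right side of (13) never exceeds $C\sigma^2p/n$. Part (b) therefore shows that (13) already fails at $4\alpha+\eta=1$.

### 2.1 Discussion of main results

**Role of $\alpha$.** A larger $\alpha$ enlarges the class of aligned vectors and reduces $\gamma$. The exact alignment level need not be known, since any upper bound below $(1-\eta)/4$ works. For some smooth signals $L\beta^*$ can be smaller than $L_\alpha(\beta^*)$, and $\alpha=0$ remains available for those.

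**Approximate alignment.** By Lemma 1, $\|L_\alpha(\beta^*)\|_{D^{-1}}$ is at most twice the $D$-distance from $\beta^*$ to the $\alpha$-aligned vectors. A term of this order is unavoidable for every singular design. Indeed, if $\Sigma v=0$, then $v$ and $-v$ are indistinguishable, while $\|L_\alpha(\pm v)\|_{D^{-1}}\le2\|v\|_D$.

**Role of the side information.** Condition (4) permits spurious entries of constant size in $\hat\Sigma$. One such entry can make $L\beta^*\ne0$, even if $\beta^*$ is perfectly aligned with the true covariance. Local alignment is stable under these errors.

**Lemma 3.** *Suppose $\sum_k|\hat\Sigma_{jk}-\Sigma_{jk}|\le\zeta\sum_k|\Sigma_{jk}|$ for all $j$, where $\zeta<1/2$. Then Assumption 2.1 holds with $\eta=\zeta/(1-\zeta)$. If $\beta$ is $\alpha_0$-aligned with $\Sigma$ and $\alpha=(\alpha_0+\zeta)/(1+\zeta)<1/2$, then $\beta$ is $\alpha$-aligned with $\hat\Sigma$.*

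**Correlation reduces the effective sparsity.** Let $\beta^*$ be $\alpha$-aligned. In Theorem 1(a), take $\lambda_S=1$, $\lambda_{TV}=0$, $T=\operatorname{supp}(\tilde\Gamma\beta^*)$, and the smallest allowed $\omega$ and $\lambda_1$. Then $\rho_\Sigma^2=\max_j\Sigma_{jj}$ and $a_T=B=0$. By (11) and Cauchy–Schwarz, $\psi_T^2\le\gamma^{-1}\sum_{j:\beta_j^*\ne0}d_j^{-1}$. Hence, for $n\ge Cs_{\rm eff}\log p$ and large $t$,

$$\|\beta^t-\beta^*\|_D^2\le C\frac{\sigma^2s_{\rm eff}\log p}{n},\qquad s_{\rm eff}=\max_i\Sigma_{ii}\sum_{j:\beta_j^*\ne0}\frac1{d_j}. \tag{14}$$

For standardized features, each active feature counts as the reciprocal of its total absolute correlation.

### 2.2 Specific covariance graph structures

We revisit the three families considered by Li et al. (2018).

#### 2.2.1 Block covariance graph

Let $\Sigma$ be block diagonal with blocks $m^{-1}\{r\mathbf 1\mathbf 1^\top+(1-r)I_m\}$, where $0<r\le1$. Let $\beta^*$ be constant on each block and nonzero on $K_1$ blocks. Allow any $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{1,1}\le r/5$.

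Lemma 3 applies with $\alpha=1/6$, $\eta=1/4$ and $\gamma=1/12$. Also $d_j\ge4r/5$, so $s_{\rm eff}\le5K_1/(4r)$. For $n\ge CK_1\log p/r$, (14) gives

$$\|\beta^t-\beta^*\|_2^2\le C\frac{\sigma^2K_1\log p}{r^2n}.$$

Li et al. derive this rate for $r\approx1$ and $\hat\Sigma=\Sigma$. At $r=1$, a single spurious edge from an active to an inactive block prevents (6) from tending to zero. The bound above needs only constant accuracy in $\hat\Sigma$.

#### 2.2.2 Chain covariance graph

Let $\hat\Sigma=\Sigma$ be tridiagonal, with unit diagonal and off-diagonal entries $r\in(0,1/2)$. A vector with $k$ constant stretches, each of length at least two, is $\alpha$-aligned for $\alpha=r/(1+2r)<1/4$. So (13) applies. For bounded $k$, it improves the rate $\sqrt{\|\beta^*\|_0}\log p/n$ of Li et al. to $\log p/n$. This design is well conditioned, so that rate also follows from Xu et al. (2020).

Now replace $\Sigma$ by $\Sigma\otimes M$ and $\beta^*$ by $\beta^*\otimes\mathbf 1$, where $M$ is any positive semidefinite matrix with nonnegative entries and unit row sums. Order the features site by site. The alignment level and the number of breakpoints are unchanged. Hence (12) gives the same rate, with $p$ the total dimension, however singular $M$ is.

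For example, take $M=\frac12\mathbf 1_2\mathbf 1_2^\top$ and an even number of sites. Apply Theorem 3(a) to the indicators of disjoint consecutive pairs of sites. All their linear combinations are $\alpha$-aligned, and a combination of $k$ of them has at most $2k$ breakpoints. So the rate is minimax optimal for this singular design when $k\le p/256$.

#### 2.2.3 Lattice covariance graph

Let $\hat\Sigma=\Sigma$ have unit diagonal and entries $r\in(0,1/4]$ on the edges of the $\sqrt p\times\sqrt p$ lattice. At $r=1/4$, $\lambda_{\min}(\Sigma)$ has order $1/p$.

Suppose each vertex meets at most one edge across which $\beta^*$ jumps, as happens for parallel bands of width at least two. Then $\beta^*$ is $1/6$-aligned. Thus (13) holds with an absolute constant over the whole range of $r$.

If $\beta^*$ equals $\xi$ on a square of side at least two and vanishes elsewhere, only the corners of the square can violate this condition. The bias term in (12) is then at most $|\xi|$, whatever the size of the square.

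## 3. Conclusion

The covariance Laplacian can precondition a singular design without biasing the estimate at every jump. After trimming, the relevant quantity is the fraction of each neighborhood that disagrees. Estimation at the rate for an orthogonal design is possible uniformly over covariances exactly when $4\alpha+\eta<1$.

The threshold is a worst case, and particular covariances may tolerate more. Our results assume a Gaussian design and independent side information. The numerical constants are far from optimized, and we have not studied empirical performance.

## Appendix A. Proof of Theorem 1

Write $\Omega(v)=\|\tilde\Gamma v\|_1$, and note that $\Omega(v)\ge\|v\|_1$. We work on the event of the following lemma, which is proved in Appendix G.

**Lemma 4.** *With probability at least $1-2/p-3e^{-n/200}$, for all $v$,*

$$\tfrac1n|\epsilon^\top Xv|\le5\sigma\omega\,\Omega(v),\qquad \tfrac1n\|Xv\|_2^2\ge\tfrac12\|v\|_\Sigma^2-225\omega^2\Omega(v)^2.$$

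### A.1 A basic inequality

For $\lambda\ge\lambda_1$, write $\mathcal K_\lambda=\mathcal Q+\mathcal R_\lambda$, where

$$\mathcal Q(v)=\tfrac1n\|Xv\|_2^2+\lambda_S\langle L_\alpha(\beta^*+v)-L_\alpha(\beta^*),v\rangle,$$

$$\mathcal R_\lambda(v)=-\tfrac1n\epsilon^\top Xv+\lambda_S\langle L_\alpha(\beta^*),v\rangle+\tfrac\lambda2\{\Omega(\beta^*+v)-\Omega(\beta^*)\}.$$

Lemmas 1 and 4 give $\mathcal Q(v)\ge\frac12\|v\|_A^2-225\omega^2\Omega(v)^2$.

The first term of $\mathcal R_\lambda$ is at least $-\lambda_1\Omega(v)/8$, by Lemma 4. The second is at least $-\lambda_1\Omega(v)/8-B\|v\|_A$, by the definition of $B$. The triangle inequality on $T$ and on $T^c$ gives

$$\Omega(\beta^*+v)-\Omega(\beta^*)\ge\Omega(v)-2\psi_T\|v\|_A-2a_T.$$

Therefore

$$\mathcal R_\lambda(v)\ge\tfrac\lambda4\Omega(v)-(B+\lambda\psi_T)\|v\|_A-\lambda a_T. \tag{15}$$

Since $(B+\lambda\psi_T)\|v\|_A\le\frac18\|v\|_A^2+4B^2+4\lambda^2\psi_T^2$, we obtain

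$$\mathcal K_\lambda(v)\ge\tfrac38\|v\|_A^2+\tfrac\lambda4\Omega(v)-225\omega^2\Omega(v)^2-4(\lambda\mathcal E_T/\lambda_1)^2. \tag{16}$$

We will also use the following consequence of convexity. The left derivative of $s\mapsto\Omega(\beta^*+sv)$ at $s=1$ is at least $\Omega(\beta^*+v)-\Omega(\beta^*)$.

### A.2 Part (a)

Put $|v|^2=\lambda_S\|v\|_D^2$ and

$$\Phi(v)=\tfrac18\|v\|_A^2+\tfrac4\gamma|v|^2,\qquad \varrho_t=\max\{Rq^t,17\mathcal E_T/\gamma\}.$$

By (11), $\|v\|_A^2\ge\gamma|v|^2$. Hence

$$\tfrac4\gamma|v|^2\le\frac{\Phi(v)}{1+\gamma^2/32}\le(1-\gamma^2/33)\Phi(v). \tag{17}$$

We prove $\Phi(\beta^t-\beta^*)\le\varrho_t^2$ by induction, which gives the result. The case $t=0$ follows from $A\preceq2D$ and the choice of $R$.

Assume the claim at $t$, and write $\Delta=\beta^t-\beta^*$, $\varrho=\varrho_t$ and $\lambda=\lambda^{(t)}$. The side condition reads $120\omega\cdot17\mathcal E_T/\gamma\le\lambda_1$. With the definitions of $\lambda$ and $\varrho$, it gives

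$$\lambda\ge120\omega\varrho,\qquad \lambda\mathcal E_T/\lambda_1\le\gamma\varrho/17. \tag{18}$$

Let $F$ be the strongly convex objective in (8). Let $H(v)$ be half the left derivative of $s\mapsto F(\beta^*+sv)$ at $s=1$. The Lipschitz bound in Lemma 1 gives

$$\begin{aligned}
H(v)&\ge\mathcal K_\lambda(v)+\lambda_S\langle L_\alpha(\beta^t)-L_\alpha(\beta^*+v),v\rangle+\tfrac{8\lambda_S}\gamma(v-\Delta)^\top Dv\\
&\ge\mathcal K_\lambda(v)-2|v-\Delta||v|+\tfrac4\gamma\big(|v|^2-|\Delta|^2+|v-\Delta|^2\big)\\
&\ge\mathcal K_\lambda(v)-\tfrac\gamma4|v|^2+\tfrac4\gamma\big(|v|^2-|\Delta|^2\big).
\end{aligned}$$

Apply $\gamma|v|^2\le\|v\|_A^2$, the induction hypothesis and (16)–(18). Since

$$1-\gamma^2/33+4\gamma^2/289<1-\gamma^2/66\le q^2,$$

we get

$$H(v)>\Phi(v)-q^2\varrho^2+\tfrac\lambda4\Omega(v)-225\omega^2\Omega(v)^2.$$

Consider the compact convex neighborhood of zero

$$\mathcal C=\{v:\Phi(v)+\lambda\Omega(v)/8\le q^2\varrho^2\}.$$

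On $\mathcal C$, (18) gives $225\omega^2\Omega(v)\le1800\omega^2\varrho^2/\lambda\le\lambda/8$. Hence $H>0$ on the boundary of $\mathcal C$. By convexity, $F(\beta^*+\cdot)$ increases strictly along every ray from zero once the ray reaches that boundary. Its minimizer therefore lies in $\mathcal C$, and

$$\Phi(\beta^{t+1}-\beta^*)\le q^2\varrho_t^2\le\varrho_{t+1}^2.$$

### A.3 Part (b)

Let $v=\hat\beta-\beta^*$. Optimality along the segment from $\beta^*$ to $\hat\beta$ gives $\mathcal K_{\lambda_1}(v)\le0$. Since $\alpha=0$, we have $\mathcal Q(v)\ge0$, so $\mathcal R_{\lambda_1}(v)\le0$. Then (15) and the side condition give

$$\omega\Omega(v)\le\|v\|_A/60+4\omega a_T.$$

Thus $225\omega^2\Omega(v)^2\le\frac18\|v\|_A^2+7200\omega^2a_T^2$. Substituting in (16) yields $\frac14\|v\|_A^2\le4\mathcal E_T^2+7200\omega^2a_T^2$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $\|\cdot\|$ means $\|\cdot\|_D$. The subspace $V_S=\{u:S(u)\subseteq S\}$ has dimension $|S|$. Let $\Pi_S$ be the $D$-orthogonal projection onto it. The function $N$ is increasing, and $N(S\cup S')\le N(S)+N(S')$.

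### B.1 Concentration

An $n\times d$ standard Gaussian matrix $G$ satisfies

$$\big|\|Gw\|_2-\sqrt n\|w\|_2\big|\le(\sqrt d+x)\|w\|_2\quad\text{for all }w,$$

with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For nonempty $S$, apply this on $\Sigma^{1/2}(V_S+\mathbb R\beta^*)$, which has dimension at most $2N(S)$, with $x^2=6N(S)$. It gives

$$\big|n^{-1/2}\|Xw\|_2-\|w\|_\Sigma\big|\le4\sqrt{N(S)/n}\,\|w\|_\Sigma,\qquad w\in V_S+\mathbb R\beta^*. \tag{19}$$

Next, $\|\epsilon\|_2\le2\sigma\sqrt n$ except with probability $e^{-n/2}$. Given such an $\epsilon$, the vector $X^\top\epsilon$ is centered Gaussian with covariance at most $8\sigma^2nD$. By Gaussian concentration, except with probability $e^{-3N(S)}$,

$$\|\Pi_SD^{-1}X^\top\epsilon/n\|\le\sigma\sqrt{8/n}\big(\sqrt{|S|}+\sqrt{6N(S)}\big)\le10\sigma\sqrt{N(S)/n}. \tag{20}$$

There are at most $e^{N(S)}$ sets of size $|S|$, so $\sum_{S\ne\emptyset}3e^{-3N(S)}\le3p(ep)^{-2}\le1/p$. We now work on the event that (19) and (20) hold for all nonempty $S$.

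### B.2 The gradient step

Fix $t$ and $b$, and write

$$\Delta=\beta^t-\beta^*,\quad e_t=\|\Delta\|,\quad z=z^t,\quad \mu=\|L_\alpha(\beta^*)\|_{D^{-1}},\quad a=\|b-\beta^*\|.$$

Let $g=\Sigma\Delta+L_\alpha(\beta^t)-L_\alpha(\beta^*)$ and $W=X^\top X/n-\Sigma$. Then

$$z-\beta^*=(\Delta-hD^{-1}g)-hD^{-1}\{L_\alpha(\beta^*)+W\Delta-X^\top\epsilon/n\}.$$

Lemma 1 and (10) give $\langle g,\Delta\rangle\ge\gamma e_t^2/2$ and $\|g\|_{D^{-1}}\le4e_t$. Hence

$$\|\Delta-hD^{-1}g\|^2\le(1-h\gamma+16h^2)e_t^2\le(1-\kappa)^2e_t^2.$$

Choose a nonempty $S'\supseteq S(\beta^t)$ with $N(S')\le\bar N$. For any $S$, put $\nu=4\sqrt{(N(S)+\bar N)/n}$. We claim that

$$|u^\top W\Delta|\le5\nu\|u\|_\Sigma\|\Delta\|_\Sigma\qquad\text{for }u\in V_S.$$

If $\nu\le1$, then (19) for $S\cup S'$ and polarization give this with constant $2\nu+\nu^2\le3\nu$. If $\nu>1$, then Cauchy–Schwarz and (19), applied to $S$ and $S'$ separately, give the constant $2(1+\nu)+1\le5\nu$.

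Combine these bounds with (20), $\Sigma\preceq2D$, $h\le1$ and the choice of $\tau_0$. For every $S$, we obtain

$$x(S):=\|\Pi_S(z-\beta^*)\|\le(1-\kappa)e_t+\mu+40e_t\sqrt{\frac{N(S)+\bar N}{n}}+\frac\kappa8\sqrt{\tau_0N(S)}. \tag{21}$$

Note also that $40\sqrt{3\bar N/n}\le\kappa/8$.

### B.3 The segmentation step

Let $u$ be a minimizer in (9) at any level $\tau\ge\tau_0$, and let $S=S(u)\cup S(b)$. Compare the objective at $u$ with its values at $\Pi_Sz$ and at $b$. Pythagoras and $N(S)\le N(u)+N(b)$ give, respectively,

$$\|u-\Pi_Sz\|^2\le\tau N(b),\qquad \sqrt{\tau N(S)}\le\sqrt{2\tau N(b)}+x(S)+a. \tag{22}$$

Now let $\tau$ be the accepted level. If $\tau>\tau_0$, the level $\tau'=\tau/2$ was rejected. The corresponding set $S$ then has $N(S)>\bar N\ge32N(b)$. By (21) and (22),

$$\tfrac58\sqrt{\tau'N(S)}\le e_t+\mu+a+40e_t\sqrt{2N(S)/n}.$$

Multiplying by $\sqrt{\bar N/N(S)}\le1$ gives $\frac58\sqrt{\tau'\bar N}\le\frac98(e_t+\mu+a)$. So $\sqrt{\tau\bar N}\le3(e_t+\mu+a)$. Since $\sqrt{N(b)/\bar N}\le\kappa/24$, we have, whether or not $\tau=\tau_0$,

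$$\sqrt{\tau N(b)}\le\sqrt{\tau_0N(b)}+\tfrac\kappa8(e_t+\mu+a). \tag{23}$$

### B.4 Final part of the proof

Take $S=S(\beta^{t+1})\cup S(b)$, so that $N(S)\le2\bar N$. By (21) and (22),

$$x(S)\le(1-\tfrac{7\kappa}8)e_t+\mu+\tfrac\kappa8\big(\sqrt{2\tau N(b)}+x(S)+a\big).$$

Rearranging gives

$$x(S)\le(1-\tfrac{3\kappa}4)e_t+\tfrac87\mu+\tfrac17\big(\sqrt{2\tau N(b)}+a\big).$$

Also $\|\Pi_S\beta^*-\beta^*\|\le a$, because $b\in V_S$. The triangle inequality, (22) and (23) now give

$$\begin{aligned}
e_{t+1}&\le\sqrt{\tau N(b)}+x(S)+a\\
&\le(1-\tfrac{3\kappa}4)e_t+\tfrac87(\mu+a)+2\sqrt{\tau N(b)}\\
&\le(1-\tfrac\kappa2)e_t+2\big(\mu+a+\sqrt{\tau_0N(b)}\big).
\end{aligned}$$

Iterating proves (12). For (13), take $b=\beta^*$. Then $\mu=0$ by Lemma 1, and $N(b)\le2k\log(ep/k)$ by Lemma 2. ∎

## Appendix C. Proof of Theorem 3

The Kullback–Leibler divergence between the laws of $(X,y)$ under $\beta$ and $\beta'$ is $n\|\beta-\beta'\|_\Sigma^2/(2\sigma^2)$.

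**(a)** This is the standard packing argument. Normalize $\|u_i\|_D=1$, and form $k$ disjoint groups of $Q=\lfloor K/k\rfloor\ge64$ vectors. A Hamming ball of radius $k/2$ in $\{1,\dots,Q\}^k$ has at most $2^kQ^{k/2}$ words. So there are $M\ge(Q/4)^{k/2}\ge Q^{k/3}\ge4$ words with pairwise distances at least $k/2$.

Map each word to $\xi$ times the sum of the vectors it selects, where $nk\xi^2/\sigma^2=\frac14\log M$. The squared $D$-distances lie in $[k\xi^2,2k\xi^2]$. Since $\Sigma=D-L\preceq D$, all divergences are at most $\frac14\log M$. By Fano's inequality, every test has maximal error probability at least

$$1-\tfrac14-\frac{\log2}{\log M}\ge\tfrac14.$$

If the packing point nearest to $\tilde\beta$ is not $\beta^*$, then $\|\tilde\beta-\beta^*\|_D^2\ge k\xi^2/4\ge\sigma^2k\log Q/(48n)$.

**(b)** Let $L_P$ be the unweighted Laplacian of the path on $p$ vertices. Its largest eigenvalue is $\ell_p=2+2\cos(\pi/p)$; let $v$ be a corresponding unit eigenvector. For $0<\theta\le\min\{\alpha,(1-\eta)/\ell_p\}$, set

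$$\hat\Sigma=I-\theta L_P,\qquad \Sigma=\hat\Sigma-\eta I.$$

Then $\Sigma\succeq0$, $D=I$, and Assumption 2.1 holds.

Define $\beta$ by $\beta_1=v_1$ and $\beta_{j+1}-\beta_j=(v_{j+1}-v_j)\mathbf 1\{j\text{ odd}\}$. Put $\beta'=\beta-v$. Then $\beta$ jumps only across odd edges and $\beta'$ only across even edges. Each vertex meets at most one edge of each kind, and that edge has weight $\theta\le\alpha$. So $\xi\beta$ and $\xi\beta'$ are $\alpha$-aligned for every $\xi>0$, and they are at distance $\xi$.

If $4\alpha+\eta>1$, then for large $p$ we may take $\theta=(1-\eta)/\ell_p$. Then $\Sigma v=0$, and the two laws coincide.

If $4\alpha+\eta=1$, take $\theta=\alpha$. Then

$$v^\top\Sigma v=(1-\eta)\sin^2\!\big(\pi/(2p)\big)\le\pi^2/(4p^2).$$

With $\xi^2=4\sigma^2p^2/(\pi^2n)$, the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So under one of the two laws, the squared error is at least $\xi^2/4\ge\sigma^2p^2/(10n)$ with probability at least $1/4$.

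**(c)** The covariance graph has an edge of weight $1$ between the first two features. It also has an edge of weight $\theta$ from the second feature to each of the last $m$. Thus

$$d_1=2,\qquad d_2=2+m\theta^2+\alpha\le3,\qquad d_j=1+\theta\quad(j\ge3).$$

This gives (4). Every vertex meets jump edges of total weight at most $\alpha\le\alpha d_j$, so $\beta^*$ is $\alpha$-aligned.

The vector $v=(1,-1,\theta,\dots,\theta)$ satisfies $Xv=0$ almost surely. For small $s\ge0$, the four penalties at $\beta^*+sv$ are

$$\begin{aligned}
\|\cdot\|_1&=2+m-\alpha s,&\quad\|\cdot\|_2^2&=2+2s^2+m(1-\theta s)^2,\\
\|\Gamma\cdot\|_1&=2s+\sqrt{\alpha m}\,(2-s-\theta s),&\quad\|\Gamma\cdot\|_2^2&=4s^2+\alpha(2-s-\theta s)^2.
\end{aligned}$$

Since $\alpha m>4$, each has a strictly negative derivative at zero. For the unweighted incidence matrix, the factors $\sqrt{\alpha m}$ and $\alpha$ in the second line become $m$, and the derivatives stay negative.

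Fix $s>0$ at which all these penalties are strictly smaller than at zero. By continuity, there is $c>0$ such that adding $sv$ strictly decreases each of them at every $\beta$ with $\|\beta-\beta^*\|_2<c$. Adding $sv$ does not change the residual. So no such $\beta$ is a minimizer. ∎

## Appendix D. Proof of Lemma 1

If $\beta$ is $\alpha$-aligned, the distribution defining $Q_j$ has mass at most $\alpha$ away from zero. Hence $Q_j$ vanishes on $(\alpha,1-\alpha)$, and $L_\alpha(\beta)=0$.

Now let $\beta$ be arbitrary, and fix $j$ and an order that sorts the numbers $\delta_{jk}(\beta)$. Definition (7) becomes $L_\alpha(\beta)_j=\sum_kw_{jk}(1-g_{jk})\delta_{jk}(\beta)$. The discarded fractions $g_{jk}$ depend on $\beta$ only through the order, and they satisfy

$$0\le g_{jk}\le1,\qquad \sum_kw_{jk}g_{jk}=2\alpha d_j. \tag{24}$$

The segment from $\beta$ to $\beta+v$ splits into finitely many closed pieces, on each of which one order is valid. Summing the increments over these pieces gives

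$$L_\alpha(\beta+v)_j-L_\alpha(\beta)_j=\sum_kw_{jk}(1-g_{jk})\delta_{jk}(v). \tag{25}$$

Here $g$ is a convex combination of arrays satisfying (24), so it satisfies (24) too.

Write $\delta_{jk}=\delta_{jk}(v)$. Summing over ordered pairs,

$$\sum_{j,k}w_{jk}v_j\delta_{jk}=v^\top Lv,\qquad \sum_{j,k}w_{jk}\delta_{jk}^2=2v^\top Lv\le4\|v\|_D^2.$$

We also have $g_{jk}v_j\delta_{jk}\le g_{jk}v_j^2+\delta_{jk}^2/4$. The inner product of (25) with $v$ is therefore at least

$$v^\top Lv-2\alpha\|v\|_D^2-\tfrac12v^\top Lv=\tfrac12v^\top(L-4\alpha D)v.$$

By Cauchy–Schwarz, the square of (25) is at most $d_j\sum_kw_{jk}\delta_{jk}^2$. Dividing by $d_j$ and summing over $j$ proves the Lipschitz bound. ∎

## Appendix E. Proof of Lemma 2

Each nonzero entry borders at most two breakpoints, so $|S(\beta)|\le2\|\beta\|_0$.

A breakpoint at the start of a tree requires $\beta$ to be nonzero somewhere on that tree or on the preceding one. There are at most $2K_1$ such breakpoints.

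Any other breakpoint lies between consecutive vertices of one tree. By the choice of signs, the tree path joining them contains an edge with $\delta_{jk}(\beta)\ne0$. A depth-first traversal crosses each edge at most twice. So there are at most $2\|\Gamma\beta\|_0$ breakpoints of this kind. ∎

## Appendix F. Proof of Lemma 3

Let $d_j^0=\sum_k|\Sigma_{jk}|$, so that $d_j\ge(1-\zeta)d_j^0$. By symmetry,

$$|v^\top(\hat\Sigma-\Sigma)v|\le\sum_jv_j^2\sum_k|\hat\Sigma_{jk}-\Sigma_{jk}|\le\frac{\zeta}{1-\zeta}\|v\|_D^2.$$

Next define $\phi_{jk}(x)=|x|\big(\mathbf 1\{\beta_j\ne\operatorname{sign}(x)\beta_k\}-\alpha\big)$. This function is continuous and is linear on each half-line, with slopes of magnitude at most $1-\alpha$. Hence

$$\sum_k\phi_{jk}(\hat\Sigma_{jk})\le\sum_k\phi_{jk}(\Sigma_{jk})+(1-\alpha)\zeta d_j^0\le\{\alpha_0-\alpha+(1-\alpha)\zeta\}d_j^0=0.$$

This is $\alpha$-alignment with $\hat\Sigma$. ∎

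## Appendix G. Proof of Lemma 4

The claim is vacuous for $n<100$, so assume $n\ge100$. The matrix $\tilde\Gamma^\dagger$ has at most $p^2$ columns $f_i$. They satisfy $\|f_i\|_\Sigma\le\rho_\Sigma$, and $v=\sum_i(\tilde\Gamma v)_if_i$ for every $v$.

Given $\epsilon$, each $\epsilon^\top Xf_i$ is centered Gaussian with standard deviation at most $\rho_\Sigma\|\epsilon\|_2$. Except with probability $2/p+e^{-n/2}$, we therefore have both

$$\|\epsilon\|_2\le2\sigma\sqrt n,\qquad \max_i|\epsilon^\top Xf_i|\le\rho_\Sigma\|\epsilon\|_2\sqrt{6\log p}.$$

Since $2\sqrt6<5$, the first inequality follows.

For the second, we use the inequality of Gordon (1988) together with Gaussian concentration. For a nonempty compact subset $U$ of the unit sphere and an $n\times p$ standard Gaussian matrix $G$, with probability at least $1-e^{-x^2/2}$,

$$\min_{u\in U}\|Gu\|_2\ge\sqrt{n-1}-\mathbb E\max_{u\in U}\langle g,u\rangle-x,\qquad g\sim\mathcal N(0,I_p).$$

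Write $X=G\Sigma^{1/2}$ and take $U=\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \Omega(v)\le1/(15\omega)\}$. If $U$ is nonempty, then

$$\mathbb E\max_{u\in U}\langle g,u\rangle\le\frac{\rho_\Sigma\sqrt{2\log(2p^2)}}{15\omega}\le\frac{\sqrt{6n}}{15}\le0.17\sqrt n.$$

With $x=0.1\sqrt n$, the minimum is at least $0.72\sqrt n$, except with probability $e^{-n/200}$. By scaling, $\|Xv\|_2^2/n\ge\|v\|_\Sigma^2/2$ whenever $15\omega\Omega(v)\le\|v\|_\Sigma$. For every other $v$, the claimed lower bound is negative. ∎
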